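# The Price of Subsampling Coordinates in Private Data Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hermite polynomial features of the Gaussian kernel are too numerous to store in high dimension. The private data generator DP-HP (Vinaroz et al., 2022) therefore computes them on random subsets of $r$ of the $D$ coordinates. We ask how much data this needs to reach error $\alpha$ in the MMD of the *full* Gaussian kernel. We prove a dimension-free Hölder inequality between the subsampled and the full MMD, with the best possible exponent. For $\sqrt{D\log(1/\alpha)}\ll r\le D/\log D$, it gives the optimal number of records per unit of noise multiplier:
$$\exp\Big((1+o(1))\,\frac{\pi}{1+q}\,\frac Dr\,\log\frac1\alpha\Big),$$
where $q$ is the smallest value of the one-dimensional kernel. Uniformly random subsets attain this optimum if their *size* is also random, and designed or adaptive subsets cannot improve on it. A fixed size, as in DP-HP, loses an unbounded factor in the exponent. As a by-product, we find the leading constant in the degree–weight trade-off for approximating the AND function.

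## 1 Introduction

A convenient way to generate differentially private (DP) data is to add noise to a kernel mean embedding and then fit a generator to the noisy vector. The fit minimizes an approximation of the *maximum mean discrepancy* (MMD) (Gretton et al., 2012). With random Fourier features this gives DP-MERF (Harder et al., 2021). With Hermite polynomial features it gives DP-HP (Vinaroz et al., 2022).

However, the Hermite features of order $C$ in dimension $D$ have length $(C+1)^D$. DP-HP keeps a *sum kernel*, which sees each coordinate separately, and a *product kernel* on $r=D_{prod}$ random coordinates, redrawn in each epoch. Its authors prove a guarantee for the one-dimensional marginals, and they close by asking whether random sampling of coordinates can be improved.

We ask a question that has to be settled first: *how much do the subsampled kernels say about the kernel they replace?* The answer comes from viewing the subsampled squared MMD as a polynomial in the sampling rate. Recovering the full MMD means extrapolating this polynomial to rate one, and the extrapolation problem can be solved exactly.

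Three conclusions follow. Subsampling has a cost that is exponential in $D/r$, with an explicit constant. Choosing the coordinates more cleverly does not change that constant. The number of sampled coordinates, on the other hand, should vary between epochs, because a single rate gives too little to extrapolate from.

## 2 Background

### 2.1 Maximum mean discrepancy on subsets of coordinates

Records lie in $[0,1]^D$ and carry no labels. For a length scale $l$, let
$$k_1(a,b)=e^{-(a-b)^2/2l^2},\qquad q=e^{-1/2l^2},$$
so that $q\le k_1\le1$. For $S\subseteq[D]$, put $k_S(x,y)=\prod_{d\in S}k_1(x_d,y_d)$. The full Gaussian kernel is $k=k_{[D]}$.

For a signed measure $\nu$, with total variation norm $\|\nu\|$, define
$$\mathrm{MMD}_S^2(\nu)=\iint k_S\,d\nu\,d\nu .$$
We omit $S$ when $S=[D]$. We write $\mathrm{MMD}^2_{(z)}$ for the mean of $\mathrm{MMD}_S^2$ when $S$ contains each coordinate independently with probability $z$.

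### 2.2 Hermite polynomial features

Let $\rho\in(0,1)$ solve $\rho/(1-\rho^2)=1/2l^2$. Mehler's formula reads $k_1(a,b)=\sum_{c\ge0}e_c(a)e_c(b)$, where
$$e_c(a)=(1-\rho^2)^{1/4}\frac{\rho^{c/2}}{\sqrt{2^cc!}}\,H_c(a)\,e^{-\rho a^2/(1+\rho)}.$$
The features of order $C$ on $S$ are $\phi^{HP}_S(x)=\bigotimes_{d\in S}(e_c(x_d))_{c\le C}$. They are some of the coordinates of an exact feature map of $k_S$. Hence $\|\phi_S^{HP}\|\le1$ and $\|\int\phi^{HP}_S d\nu\|\le\mathrm{MMD}_S(\nu)$.

### 2.3 Private release and its cost

A feature map is *$r$-local* if it has the form
$$\Phi=(\sqrt{\lambda_t}\,\phi_t)_{t\le T},\qquad \sum_t\lambda_t\le1,\qquad\|\phi_t\|\le1,$$
where each block $\phi_t$ depends only on a set $S_t$ of at most $r$ coordinates. Write $\mu_\Phi(\nu)=\int\Phi\,d\nu$. Given $m$ records with empirical distribution $P_{\mathcal D}$, the Gaussian mechanism releases $\Phi$ and
$$Y=\mu_\Phi(P_{\mathcal D})+\tfrac{2\sigma}{m}\,\xi,\qquad\xi\sim\mathcal N(0,I).$$
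The sensitivity is at most $2/m$, so the noise multiplier $\sigma$ determines the $(\epsilon,\delta)$ guarantee. The weights $\lambda_t$ describe how the privacy budget is split.

An $r$-local *scheme* is a rule for drawing $\Phi$ independently of the data. In an *adaptive* scheme, $(\lambda_t,S_t,\phi_t)$ may also depend on the earlier noisy blocks. A *Hermite scheme* has $\phi_t=\phi^{HP}_{S_t}$, with arbitrary orders. DP-HP at length scale $l$ is a Hermite scheme with $|S_t|\in\{1,r\}$.

A scheme is *$\alpha$-accurate* at $(m,\sigma)$ if some decoder turns the release into a distribution $Q$ such that, for every dataset, $\mathrm{MMD}(P_{\mathcal D}-Q)\le\alpha$ with probability at least $2/3$. We use two measures of cost.

* The *effective sample size* $N$ is the infimum of all $N'$ such that the scheme is $\alpha$-accurate whenever $m/\sigma\ge N'$.
* For one fixed $\sigma$, $m_\sigma$ is the least $m'$ such that the scheme is $\alpha$-accurate for all $m\ge m'$.

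Thus $N$ covers all privacy levels at once, and $m_\sigma\le\sigma N+1$.

## 3 Our method: subsets of random size

### 3.1 From subsampled kernels to the full kernel

For $0<p<1$, define
$$\omega(p)=\frac2\pi\arcsin\frac{p(1+q)}{2-p(1-q)} .\tag{1}$$
The argument of the arcsine lies in $[p/2,p]$, so $p/\pi\le\omega(p)\le p$.

**Theorem 3.1.** *For all $D$, $l$, $p$ and all distributions $P,Q$ on $[0,1]^D$,*
$$\tfrac12\mathrm{MMD}(P-Q)\le\Big(\max_{0\le z\le p}\tfrac12\mathrm{MMD}_{(z)}(P-Q)\Big)^{\omega(p)}.$$
*For each fixed $l$ and $p$, this fails for every larger exponent, even if the right side is multiplied by a polynomial in $D$.*

For short length scales ($q\to0$), the exponent takes the following values.

| $p$ | 0.01 | 0.1 | 1/2 | 2/3 | 0.9 |
|---|---|---|---|---|---|
| $1/\omega(p)$ | 312.6 | 29.8 | 4.62 | 3 | 1.64 |

### 3.2 The optimal way to subsample

From now on $p=r/D$, $\omega=\omega(p)$ and $\Lambda=\log(1/\alpha)$. Asymptotic statements refer to the regime
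$$l\text{ fixed},\qquad\Lambda\to\infty,\qquad \frac{r^2}{D\Lambda}\to\infty,\qquad\limsup p<1.\tag{R}$$
Constants may depend on $l$ and on $\limsup p$.

Our *random-size scheme* changes the sampling step of DP-HP. In each of $T$ epochs, it draws a size uniformly from $\{1,\dots,r\}$ and then a uniform subset $S_t$ of that size. It releases the block $\phi^{HP}_{S_t}$ with weight $1/T$. Appendix C specifies $T$ and $C$.

**Theorem 3.2.** *Assume (R).*

*(a) The random-size scheme has $N\le D^2\,\alpha^{-1-(1+o(1))/\omega}$.*

*(b) Every $r$-local Hermite scheme, adaptive or not, has $N\ge\alpha^{-(1-o(1))/\omega}$.*

*In particular, if $r\le D/\log D$, the random-size scheme attains the optimum among Hermite schemes,*
$$\log N=(1+o(1))\,\frac{\pi}{1+q}\,\frac Dr\,\Lambda .$$

*(c) Let $\kappa=\max_a\int_0^1k_1(a,b)\,db<\min(1,\sqrt{2\pi}\,l)$. If $r=o(D)$, every non-adaptive $r$-local scheme, with arbitrary features, has*
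$$\log N\ge(1-o(1))\,\frac{1-\kappa}{1+\kappa}\,\frac{\pi D}{r}\,\Lambda .$$

By part (c), other features can improve the exponent by at most a factor $1+O(l)$ as $l\to0$.

The decoder in part (a) is a tournament of linear tests. The usual decoder, which minimizes $\|Y-\mu_\Phi(Q)\|$ over all $Q$, succeeds once $m/\sigma\ge D^2\alpha^{-(2+o(1))/\omega}$. With random Fourier features, which read all coordinates, it needs only $\tilde O(\sqrt D/\alpha^2)$ (Remark 1). The exponential cost is therefore caused by subsampling.

### 3.3 Why a random size?

The sum kernel and a product kernel of fixed size probe the polynomial near two rates only. Two distant distributions can give it a high-order zero at the larger rate.

**Theorem 3.3.** *Assume (R). There is $c>0$ such that every Hermite scheme with $|S_t|\in\{1,r\}$, adaptive or not, has*
$$\log N\ge c\,\frac{D\Lambda}{r}\,\log\frac{r^2}{D\Lambda}.$$

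For example, take $r=D/2$ and $\alpha=1/D$. A random size gives $N=D^{O(1)}$. DP-HP needs $N=D^{\Omega(\log D)}$, whatever its orders, number of epochs, budget split and decoder.

### 3.4 Small subsets and a fixed privacy level

The lower bounds above use instances in which $m$ and $\sigma$ are both large. At a fixed $\sigma$, a decoder might exploit the fact that a dataset has integer counts. The next theorem limits this gain to a logarithmic factor in the exponent. It also covers subsets too small for (R).

**Theorem 3.4.** *There is $c=c(l)>0$ such that the following hold for every fixed $\sigma>0$.*

*(a) If $D,\Lambda\ge1/c$ and $r\le c\min(D,\sqrt{D\Lambda})$, every $r$-local scheme has $N=m_\sigma=\infty$.*

*(b) Under (R) with $r=o(D)$, every non-adaptive $r$-local scheme has*
$$\log m_\sigma\ge\frac{c\,D\Lambda}{r\log(D/r)} .$$

### 3.5 A by-product for Boolean functions

Let $\chi_U(x)=(-1)^{\sum_{d\in U}x_d}$. Let $W$ be the least *weight* $\sum_U|c_U|$ of a polynomial $\sum_{|U|\le r}c_U\chi_U$ that is uniformly within $\alpha$ of $\mathbf 1\{x=0\}$ on $\{0,1\}^D$. Up to negating the inputs, the target is the AND function.

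**Theorem 3.5.** *Under (R) with $\limsup p<1/2$,*
$$\log W=(1+o(1))\Big(\frac{\pi}{2\arcsin\frac{p}{1-p}}-1\Big)\Lambda .$$
*In particular, $\log W\sim\frac\pi2\frac Dr\log\frac1\alpha$ when $r=o(D)$.*

## 4 Related Work

Three lines of work bear on our question. The first studies private mean embeddings. Balog et al. (2018) prove consistency and convergence rates. Harder et al. (2023) bound the error of the fitted distribution in the metric of the released features. Ding et al. (2026) obtain near-minimax rates for the Gaussian MMD in fixed dimension. These results do not compare subsampled kernels with the full kernel as $D$ grows.

The second line studies distributions whose marginals agree. The $\alpha$-approximate degree of AND is $\Theta(\sqrt{D\Lambda})$ (Nisan & Szegedy, 1994; Buhrman et al., 1999), and Theorem 3.4(a) is a kernel version of this known fact. Degree–weight trade-offs were developed by Servedio et al. (2012), Bogdanov & Williamson (2017) and Bogdanov et al. (2019), and were applied to privacy by Chandrasekaran et al. (2014). The strongest result we know is due to Huang & Viola (2019). They obtain weight $2^{O(D\Lambda/r)}$ at degree $O(r)$, and show that this is tight up to constants in the exponent. Theorem 3.5 determines the constant.

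The third line is population recovery, and it is the closest in technique. Moitra & Saks (2013), Polyanskiy et al. (2017) and De et al. (2017) recover point masses from samples with erased coordinates. From them we take the use of generating functions, the three-lines theorem, and hard instances built from absolutely summable power series. Their generating function is small on a disk, which gives the exponent $\min(1,p/(1-p))$. An MMD controls it only on a segment, which leads to (1). Power series that are small on a segment ending at $1$ were studied by Borwein et al. (1999). In our setting the target is a whole mean embedding, and the records are aggregated before noise is added.

## 5 Summary and Discussion

We determined what coordinate subsampling costs when the goal is the full Gaussian MMD. Among Hermite schemes, uniform subsets of random size are optimal to first order in the exponent for $r\le D/\log D$, and subsets of a fixed size are not.

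Some gaps remain. For constant $r/D$, the exponents in Theorem 3.2(a) and (b) differ by one. The sharp constant and Theorem 3.3 concern $N$; at one fixed privacy level, our bounds on $\log m_\sigma$ differ by a factor of order $\log(D/r)$. Schemes that adapt the features themselves can gain at most a constant factor in the exponent (Remark 2), which we have not determined.

Our results are worst-case and hold at a fixed length scale, so they are compatible with the good performance reported for DP-HP on particular datasets. They concern information only: the random-size scheme still stores up to $(C+1)^r$ features per epoch, and its decoder is not efficient.

# Appendix

Under (R), we use the slack $s=(D\Lambda/r^2)^{1/4}$. It satisfies
$$s\to0,\qquad s^2D\ge s^2r=\sqrt{D\Lambda}\gg\Lambda/p.\tag{2}$$
So terms of size $e^{-\Omega(s^2r)}$ are negligible next to $\alpha^{O(1/p)}$.

## A. Extrapolation from a segment

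The map $\zeta(w)=(1+w)/(1-w)$ sends the unit disk onto the right half-plane. For $u>0$ and $0\le w_0<1-u$, put
$$a=\frac u{2-u}=\frac1{\zeta(1-u)},\qquad\theta(u,w_0)=\frac2\pi\arcsin\big(a\,\zeta(w_0)\big).$$
Note that $\omega(p)=\theta(p(1-q),q)$. The first lemma is a case of the classical two-constants theorem.

**Lemma A.1.** *If a polynomial $F$ satisfies $|F|\le1$ on the unit disk and $|F|\le\eta$ on $[1-u,1]$, then $|F(w_0)|\le\eta^{\theta(u,w_0)}$.*

*Proof.* On the strip $0\le\operatorname{Re}v\le\pi/2$, let $w(v)=(\cos v-a)/(\cos v+a)$. There $\operatorname{Re}\cos v\ge0$, so $|w(v)|\le1$. On the line $\operatorname{Re}v=0$ we have $\cos v\ge1$, so $w(v)\in[1-u,1]$. The point $w_0$ corresponds to $v=\frac\pi2(1-\theta)$. Hadamard's three-lines theorem for $F(w(v))$ gives the claim. ∎

*Proof of the inequality in Theorem 3.1.* Let $\nu=P-Q$ and $t_d=(1-k_1(x_d,y_d))/(1-q)\in[0,1]$. Define
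$$F(w)=\frac14\iint\prod_{d=1}^D(1-t_d+t_dw)\,d\nu(x)\,d\nu(y).$$
On the unit disk each factor has modulus at most one, so $|F|\le1$. At $w=1-z(1-q)$, the factor equals $1-z+zk_1(x_d,y_d)$, so $F(w)=\frac14\mathrm{MMD}^2_{(z)}(\nu)$. In particular $F(q)=\frac14\mathrm{MMD}^2(\nu)$. Apply Lemma A.1 with $u=p(1-q)$ and $w_0=q$, and take square roots. ∎

Sharpness is proved in Appendix D.

## B. Hard pairs of distributions

### B.1 Test functions

Call $h(w)=\sum_{j\ge0}h_jw^j$ *admissible* if the $h_j$ are real, $\sum_j|h_j|\le1$ and $h(1)=0$.

**Lemma B.1.** *Let $G$ be analytic on the right half-plane and real on the positive axis, with $|G|\le1$ and $|G'|\le L$. Then*
$$h(w)=\frac{(1-w)^2\,G(\zeta(w))}{7+3L}$$
*is admissible, and $|h(w)|\le|G(\zeta(w))|$.*

*Proof.* Since $\zeta'=2/(1-w)^2$, we have $|h'|\le(4+2L)/(7+3L)$ on the disk. Therefore
$$\sum_j|h_j|\overset{(a)}\le|h_0|+\frac{\pi}{\sqrt6}\Big(\sum_jj^2h_j^2\Big)^{1/2}\overset{(b)}\le\frac{1+\frac\pi{\sqrt6}(4+2L)}{7+3L}\le1,$$
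where $(a)$ is Cauchy–Schwarz and $(b)$ is Parseval's identity for $h'$. The other claims are immediate. ∎

**Lemma B.2.** *Let $w_0\in[0,1-u)$ be bounded away from $1$, and let $\Lambda$ be large. There is an admissible $h$ with*
$$h\ge8\alpha\ \text{ on }[-1,w_0],\qquad|h|\le2\exp\Big(-\frac{\Lambda-\sqrt\Lambda}{\theta(u,w_0)}\Big)\ \text{ on }[1-u,1].$$

*Proof.* Write $\theta=\theta(u,w_0)$, and choose $\tau$ with $\pi\tau\theta/2=\Lambda-\sqrt\Lambda$. The cosine maps the strip $|\operatorname{Re}v|<\pi/2$ onto the right half-plane, and identifies only $v$ with $-v$. Hence
$$G\Big(\frac{\cos v}a\Big)=\frac{\cosh\tau v}{\cosh(\pi\tau/2)}$$
defines an analytic function with $|G|\le1$. Its derivative is
$$G'=-\frac{a\tau}{\cosh(\pi\tau/2)}\cdot\frac{\sinh\tau v}{\sin v}.$$
The last fraction is bounded and analytic in the strip. On the boundary, $|\sin v|\ge1$ and $|\sinh\tau v|\le\cosh(\pi\tau/2)$. The maximum principle gives $|G'|\le a\tau\le\pi\tau\theta/2\le\Lambda$. Take $h$ from Lemma B.1 with $L=\Lambda$.

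For $w\in[1-u,1)$, the corresponding $v$ is imaginary, so $|h|\le2e^{-\pi\tau/2}$. For $w\in[-1,w_0]$, it is real and at least $\frac\pi2(1-\theta)$, so $G\ge\frac12e^{-\pi\tau\theta/2}$. There
$$h\ge\frac{(1-w_0)^2e^{\sqrt\Lambda}}{2(7+3\Lambda)}\,\alpha\ge8\alpha.\qquad∎$$

We also use the factors $b_a(\zeta)=(1-a\zeta)/(1+a\zeta)$ with $a>0$. On the right half-plane, $|b_a|\le1$ and $|b_a'|\le2a$. On $[0,1/a)$, $b_a$ is positive and decreasing.

### B.2 From test functions to measures

The *flip walk* $(X_j)$ on $\{0,1\}^D$ starts at $0$ and flips one uniformly chosen coordinate per step. For admissible $h$, define
$$\nu_h=\sum_jh_j\,\mathrm{Law}(X_j).$$
This measure has total mass zero and $\|\nu_h\|\le1$. Since $\mathbb E\chi_U(X_j)=(1-2|U|/D)^j$,
$$\int\chi_U\,d\nu_h=h(1-2|U|/D).\tag{3}$$

On $\{0,1\}^D$ we have $k_S(x,y)=\mathbb E_U\,\chi_U(x)\chi_U(y)$, where $U$ keeps each element of $S$ independently with probability $(1-q)/2$. Hence, with $B_j\sim\mathrm{Bin}(j,\frac{1-q}2)$,
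$$\mathrm{MMD}_S^2(\nu_h)=\mathbb E\,h\big(1-2B_{|S|}/D\big)^2.\tag{4}$$
Hoeffding's inequality gives $\Pr[1-2B_D/D>q+s]\le e^{-s^2D/2}$. So under (R),
$$h\ge8\alpha\text{ on }[-1,q+s]\quad\Longrightarrow\quad\mathrm{MMD}(\nu_h)\ge3\alpha.\tag{5}$$

Any $\nu$ with total mass zero and $\|\nu\|\le1$ is a difference $P-Q$ of distributions: add the same multiple of $\delta_0$ to its positive and negative parts.

**Lemma B.3.** *Let $\nu=P-Q$ have $\mathrm{MMD}(\nu)\ge3\alpha$. A non-adaptive scheme with $\mathbb E\|\mu_\Phi(\nu)\|^2\le\eta^2$ has $N\ge1/\eta$. The same holds for an adaptive scheme if every block it may use satisfies $\|\int\phi\,d\nu\|\le\eta$.*

*Proof.* Take $\sigma=m\eta$, so that the noise has standard deviation $2\eta$. Consider the two ideal runs in which $P_{\mathcal D}$ is replaced by $P$ and by $Q$. By the chain rule, their Kullback–Leibler divergence is at most $\eta^2/(8\eta^2)$. By Pinsker's inequality, their total variation distance is at most $1/4$.

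Now draw $\mathcal D$ i.i.d. from $P$ and let $m\to\infty$. Each fixed block has mean squared sampling error at most $1/m$. So the divergence of the ideal run from the real run has mean at most $1/(8m\eta^2)\to0$. Also $\mathrm{MMD}(P_{\mathcal D}-P)\to0$ in probability.

An $\alpha$-accurate decoder applied to the ideal $P$-run therefore lands within $1.4\alpha$ of $P$ with probability at least $2/3-o(1)$. The same holds for $Q$. These two events are disjoint, so the total variation distance is at least $1/3-o(1)$, a contradiction. ∎

## C. Proof of the upper bound

We prove Theorem 3.2(a). Put $\omega'=\omega((1-s)p)=(1+o(1))\omega$ and $\eta=(\alpha/8)^{1/\omega'}$. For a large constant $K$, take
$$C=\lceil K\log(r/\eta)\rceil,\qquad T=\lceil KDr^2\eta^{-4}\log(r/\eta)\rceil .$$

**Approximating the mean kernel.** Let $\bar k=\mathbb E\,k_{S_1}$. Cramér's inequality $|H_c(a)|e^{-a^2/2}\le1.09\sqrt{2^cc!}$ gives $e_c^2=O(\rho^c)$ on $[0,1]$. Truncation therefore changes each $k_{S_t}$ by $O(r\rho^C)$.

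Each $k_{S_t}$ takes values in $[0,1]$ and is $O(r)$-Lipschitz for the maximum norm on $[0,1]^{2D}$. Apply Hoeffding's inequality and a union bound on a grid of mesh $\Theta(\eta^2/r^2)$. With probability at least $0.9$,
$$\sup_{x,y}\big|\langle\Phi(x),\Phi(y)\rangle-\bar k(x,y)\big|\le\frac{\eta^2}{4r}.$$
We condition on this event.

**Stability.** Let $\nu=P-Q$ satisfy $\|\mu_\Phi(\nu)\|\le\eta/\sqrt r$. Let $M_j$ be the average of $\mathrm{MMD}_S^2(\nu)$ over $|S|=j$. Then $M_0=0$, every $M_j\le2$, and
$$\sum_{j=1}^rM_j=r\iint\bar k\,d\nu\,d\nu\le2\eta^2.$$
For $z\le(1-s)p$,
$$\mathrm{MMD}^2_{(z)}(\nu)\le\sum_{j=1}^rM_j+2\Pr[\mathrm{Bin}(D,z)>r]\overset{(a)}\le2\eta^2+2e^{-s^2r/2}\overset{(b)}\le4\eta^2,$$
where $(a)$ is the Chernoff bound and $(b)$ follows from (2). Theorem 3.1 now gives
$$\|\mu_\Phi(P-Q)\|\le\eta/\sqrt r\quad\Longrightarrow\quad\mathrm{MMD}(P-Q)\le2\eta^{\omega'}=\alpha/4.\tag{6}$$

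**Decoding.** We use the testing method of Le Cam (1973) and Birgé (1983). An i.i.d. sample of size $n$ has expected squared MMD at most $1/n$ from its source. Also $\mathrm{MMD}(\delta_x-\delta_y)\le\|x-y\|_2/l$. Rounding samples of size $O(\alpha^{-2})$ to a grid therefore gives an $\alpha/4$-net $P_1,\dots,P_M$ of all distributions, with
$$\log M=O\big(\alpha^{-2}D\log(D/\alpha)\big).$$

Let $\mathcal K_i$ be the convex set of embeddings of distributions within $\alpha/4$ of $P_i$. Suppose $\mathrm{MMD}(P_i-P_j)>3\alpha/4$. By (6), some hyperplane separates $\mathcal K_i$ from $\mathcal K_j$, at distance at least $\eta/(2\sqrt r)$ from each. For each such pair, the index whose side contains $Y$ wins. The decoder outputs any $P_j$ that never loses.

Choose $P_i$ within $\alpha/4$ of $P_{\mathcal D}$. It loses some test with probability at most $M\exp(-m^2\eta^2/(32r\sigma^2))$. This is below $0.1$ when $m/\sigma\ge D^2/(\alpha\eta)$, because $r\le D$ and $\Lambda=o(D)$.

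If $P_i$ never loses, an output $P_j$ exists and was not tested against $P_i$. So $P_j$ is within $3\alpha/4$ of $P_i$, and within $\alpha$ of $P_{\mathcal D}$. The overall success probability is at least $0.8$. ∎

**Remark 1 (least squares).** Let $\hat Q$ minimize $\|Y-\mu_\Phi(Q)\|$. The projection argument of Nikolov et al. (2013) gives
$$\|\mu_\Phi(\hat Q-P_{\mathcal D})\|^2\le\frac{2\sigma}m\langle\xi,\mu_\Phi(\hat Q-P_{\mathcal D})\rangle\le\frac{4\sigma}m\sup_x|\langle\xi,\Phi(x)\rangle|.$$
The map $\Phi$ is bounded by one and $1/l$-Lipschitz, so Dudley's bound makes the mean of the supremum $O(\sqrt{D\log D})$. By (6), $m/\sigma\ge D^2/\eta^2$ suffices. Random Fourier features approximate $k$ uniformly (Rahimi & Recht, 2007) and are $O(\sqrt D)$-Lipschitz with high probability. For them, the same display gives $N=\tilde O(\sqrt D/\alpha^2)$.

## D. Lower bounds on the effective sample size

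Write $\mu=r(1-q)/2$ for the mean of $B_r$.

### D.1 Hermite schemes

*Proof of Theorem 3.2(b).* Apply Lemma B.2 with $u=(1+s)p(1-q)$ and $w_0=q+s$. Then $\theta(u,w_0)=(1+o(1))\omega$, and (5) gives $\mathrm{MMD}(\nu_h)\ge3\alpha$. For every $S$ with $|S|\le r$,
$$\mathrm{MMD}^2_S(\nu_h)\overset{(a)}\le\max_{[1-u,1]}h^2+e^{-s^2\mu/3}\overset{(b)}\le\alpha^{(2-o(1))/\omega}.\tag{7}$$
Here $(a)$ uses (4) and the Chernoff bound for $B_{|S|}>(1+s)\mu$, and $(b)$ uses (2). Lemma B.3 finishes the proof. ∎

*Proof of sharpness in Theorem 3.1.* Fix $p$, and take $r=\lceil pD\rceil$ and $\Lambda=\sqrt D$. If $S$ has rate $z\le p$, the variable $B_{|S|}$ in (4) is binomial with mean at most $\mu$. So (7) also bounds $\mathrm{MMD}^2_{(z)}(\nu_h)$, while $\mathrm{MMD}(\nu_h)\ge3\alpha$. Every polynomial in $D$ is at most $\alpha^{-o(1)}$, which rules out a larger exponent. ∎

### D.2 Arbitrary features

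*Proof of Theorem 3.2(c).* Apply Lemma B.2 with $u=p$ and $w_0=\kappa+s$, so that $\theta\sim\frac p\pi\frac{1+\kappa}{1-\kappa}$.

We use a different walk. It starts at $y\in[0,1]^D$, and each step replaces a uniformly chosen coordinate by a uniform number in $[0,1]$. Let $\nu_y=\sum_jh_j\mathrm{Law}(X_j)$.

Let $E_d$ average over coordinate $d$. The Efron–Stein components of a bounded function $f$ are
$$f_U=\prod_{d\in U}(I-E_d)\prod_{d\notin U}E_d\,f .$$
The transition operator $\frac1D\sum_dE_d$ multiplies $f_U$ by $1-|U|/D$. Hence
$$\int f\,d\nu_y=\sum_Uh(1-|U|/D)\,f_U(y).\tag{8}$$

First take $f=k(\cdot,y)$, which has unit norm in the reproducing kernel Hilbert space. With $\kappa_d=\int_0^1k_1(y_d,b)\,db\le\kappa$,
$$f_U(y)=\prod_{d\in U}(1-\kappa_d)\prod_{d\notin U}\kappa_d .$$
So (8) equals $\mathbb E\,h(1-|U|/D)$, where $U$ contains each $d$ independently with probability at least $1-\kappa$. By Hoeffding's inequality and (2), for every $y$,
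$$\mathrm{MMD}(\nu_y)\ge8\alpha(1-e^{-2s^2D})-e^{-2s^2D}\ge3\alpha.$$

Next take $f=\Phi$, and let $y$ be uniform. The components $\Phi_U$ are orthogonal and vanish for $|U|>r$. Therefore
$$\mathbb E_y\mathbb E_\Phi\|\mu_\Phi(\nu_y)\|^2\le\max_{[1-p,1]}h^2\le\alpha^{(2-o(1))/\theta}.$$
Fix a $y$ that does no worse than the average, and apply Lemma B.3. ∎

### D.3 A fixed subset size

*Proof of Theorem 3.3.* Put $u_0=p(1-q)$, $a=u_0/(2-u_0)$ and $\zeta_0=\zeta(q+s)$. The number $a\zeta_0$ has order $p$ and is bounded away from $1$. Let $J$ be the largest integer with $b_a(\zeta_0)^J\ge\sqrt\alpha$. Then $J\asymp\Lambda/p$.

Apply Lemma B.1 to $G=b_{1/(D-1)}\,b_a^J$, with $L=2/(D-1)+2aJ=O(\Lambda)$. On $[-1,q+s]$ we get $h=\Omega(\sqrt\alpha/\Lambda)\ge8\alpha$. So $\mathrm{MMD}(\nu_h)\ge3\alpha$ by (5).

The first factor of $G$ gives $h(1-2/D)=0$. By (3), all one-dimensional marginals of $\nu_h$ vanish. For the second factor and $0<u\le2$,
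$$|b_a(\zeta(1-u))|=\frac{|u-u_0|}{u+u_0-uu_0}\le\min\Big(1,\frac{|u-u_0|}{u_0}\Big).$$

Let $V=\min(1,|B_r-\mu|/\mu)$. The Chernoff bound gives $\Pr[V^2\ge t]\le2e^{-\mu t/3}$. For $|S|=r$, equation (4) then yields
$$\mathrm{MMD}_S^2(\nu_h)\le\mathbb EV^{2J}\le2\,J!\,(3/\mu)^J\le2\,(3J/\mu)^J .$$
Since $\mu/J\asymp r^2/(D\Lambda)\to\infty$, Lemma B.3 gives the claim. ∎

**Remark 2 (adaptive features).** The test function used in population recovery covers every adaptive $r$-local scheme. Take $G=e^{-L\zeta}$ with $L=(\Lambda-\sqrt\Lambda)/\zeta(q+s)$, so that (5) applies. Restricted to $r$ coordinates, the flip walk moves with probability $p$. So each $r$-dimensional marginal of $\nu_h$ has norm at most the sum of the absolute coefficients of
$$h(1-p+pw)=\frac{p^2e^{-L(1-p)/p}}{7+3L}\,(1-w)^2e^{-L\zeta(w)/p}.$$
By Lemma B.1 with $L/p$ in place of $L$, this sum is at most $e^{-L(1-p)/p}$. Lemma B.3 gives
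$$\log N\ge(1-o(1))\,\frac{1-q}{1+q}\,\frac{D-r}r\,\Lambda .$$

## E. Lower bounds at a fixed privacy level

**Lemma E.1.** *There is $c_0=c_0(l)>0$ such that, for $1\le R\le c_0n$, two distributions $P,Q$ on $\{0,1\}^n$ have identical $R$-dimensional marginals, $\|P-Q\|\le1$, and*
$$\mathrm{MMD}(P-Q)\ge c_0\,e^{-R^2/(c_0n)} .$$

*Proof.* Let $w_0=(1+q)/2$, $\zeta_0=\zeta(w_0)$ and $a_j=j/(n-j)$. For small $c_0$, we have $a_j\zeta_0\le1/2$ for all $j\le R$, and $\sum_{j\le R}a_j\le2R^2/n$. Apply Lemma B.1 to $G=\prod_{j=1}^Rb_{a_j}$ with $L=4R^2/n$, and form $\nu_h$ in dimension $n$.

Since $h(1-2j/n)=0$ for $0\le j\le R$, equation (3) shows that the $R$-dimensional marginals vanish. Using $(1-x)/(1+x)\ge e^{-3x}$ on $[0,1/2]$, we get
$$h\ge\frac{(1-w_0)^2\,e^{-6\zeta_0R^2/n}}{7+12R^2/n}\quad\text{on }[-1,w_0].$$
Because $n\ge1/c_0$, we have $1-2B_n/n\le w_0$ with probability at least $1/2$. Now use (4). ∎

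*Proof of Theorem 3.4(a).* Take $n=D$ and $R=r$. For small $c$, the lemma gives $\mathrm{MMD}(P-Q)>3\alpha$. The pairs with equal $r$-dimensional marginals form a rational polytope, so we may take $P,Q$ to have rational weights. For infinitely many $m$, they are then the empirical distributions of two datasets whose releases have the same law. No decoder is $\alpha$-accurate on both. ∎

For part (b), independent samples from $P$ and $Q$ do not suffice, because their sampling fluctuations exceed the privacy noise. We cancel the low-degree part of those fluctuations exactly, by adding a small number of records.

*Proof of Theorem 3.4(b).* Let $g=\log(1/p)\to\infty$, and fix $0<c_1<\min(c_0/2,1/4800)$. Put
$$R=\Big\lceil\frac{c_1^2\Lambda}{pg}\Big\rceil,\qquad n=\Big\lceil\frac{c_1^3\Lambda}{(pg)^2}\Big\rceil,\qquad i=\lceil100pn\rceil,\qquad M=2^i\sum_{j\le i}\binom nj .$$
Then $n=o(D)$, $R=o(n)$, $\Lambda=o(R)$ and $pn\to\infty$. Also $R^2/n\sim c_1\Lambda$ and $ig\sim100c_1R$. In particular $i\le R$ and
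$$M\le(2en/i)^i\le e^{ig}\le e^{R/48}.$$

Choose a uniformly random set $A$ of $n$ coordinates. Place the pair $P,Q$ of Lemma E.1 on $A$, with all other coordinates zero. Then $\nu=P-Q$ has $\mathrm{MMD}(\nu)\ge3\alpha$. We identify binary points with subsets of $A$.

**The datasets.** For $x\subseteq A$, define the integer-valued signed measure
$$\iota_x=\sum_{U\subseteq x,\ |U|\le i}\ \sum_{V\subseteq U}(-1)^{|U\setminus V|}\delta_V .$$
It has total mass one and norm at most $M$. It is supported on the sets $V\subseteq A$ with $|V|\le i$, of which there are at most $M$. As a function of $x$, it is a polynomial of degree at most $i\le R$. So its mean $\bar\iota$ is the same under $P$ and $Q$.

Let $m_0=\lceil e^{R/4}\rceil$. On the same sets $V$, put
$$\mathsf b(V)=\big\lceil m_0\bar\iota(V)+M^2\sqrt{m_0}\big\rceil .$$
Draw $x_1,\dots,x_{m_0}$ i.i.d. from $P$, or i.i.d. from $Q$, and form
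$$\sum_j\delta_{x_j}+\Big(\mathsf b-\sum_j\iota_{x_j}\Big).\tag{9}$$

By Chebyshev's inequality and a union bound, the bracket is nonnegative with probability at least $1-1/M$. Its total mass is deterministic and lies between $0$ and $2M^3\sqrt{m_0}=o(\alpha m_0)$. Also $m_0^{-1/2}=o(\alpha)$.

So with probability $1-o(1)$, (9) is the counting measure of a dataset whose empirical distribution is within MMD $o(\alpha)$ of $P$, or of $Q$. Its size $m\ge m_0$ is the same in both cases. The release is given by
$$mY=\int\Phi\,d\mathsf b+\sum_j\Psi(x_j)+2\sigma\xi,\qquad\Psi(x)=\Phi(x)-\int\Phi\,d\iota_x .\tag{10}$$
We define $Y$ by (10) on the exceptional event too.

**The remainder $\Psi$.** Let $\Delta_U\phi=\sum_{V\subseteq U}(-1)^{|U\setminus V|}\phi(V)$. Möbius inversion gives $\phi(x)=\sum_{U\subseteq x}\Delta_U\phi$. Moreover, $\Delta_U\phi_t=0$ unless $U\subseteq S_t$. So $\Psi=(\sqrt{\lambda_t}\psi_t)_t$, where
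$$\psi_t(x)=\sum_{U\subseteq x\cap S_t,\ |U|>i}\Delta_U\phi_t .$$
This function depends on $n_t=|S_t\cap A|$ coordinates, and $\|\psi_t\|\le3^{n_t}\mathbf 1\{n_t>i\}$.

Put $Z=\sum_t\lambda_t(9e)^{n_t}\mathbf 1\{n_t>i\}$. Since $\Pr[U\subseteq A]\le(n/D)^{|U|}$, we have $\mathbb E(1+y)^{n_t}\le(1+yn/D)^r\le e^{ypn}$ for $y\ge0$. Using $\mathbf 1\{n_t>i\}\le2^{n_t-i}$ and $18e<49$,
$$\mathbb EZ\le2^{-i}e^{49pn}\to0.$$
We condition on $A$ and $\Phi$, and assume $Z\le1$.

**Indistinguishability.** Let $\mathrm{TV}_1$ be the total variation distance between the laws of $\Psi(x)+2\sigma\xi$ under $x\sim P$ and $x\sim Q$. Then
$$\begin{aligned}4\,\mathrm{TV}_1^2&\overset{(a)}\le\iint e^{\langle\Psi(x),\Psi(y)\rangle/4\sigma^2}d\nu(x)\,d\nu(y)\\&=\sum_{j\ge0}\frac1{j!\,(4\sigma^2)^j}\sum_{t_1,\dots,t_j}\lambda_{t_1}\cdots\lambda_{t_j}\Big\|\int\psi_{t_1}\otimes\dots\otimes\psi_{t_j}\,d\nu\Big\|^2\\&\overset{(b)}\le e^{-R}\,e^{Z/4\sigma^2}.\end{aligned}$$
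Step $(a)$ bounds the $L^1$ norm of the difference of densities by its $L^2$ norm, with densities and norms taken with respect to $\mathcal N(0,4\sigma^2I)$. For $(b)$, the integral vanishes when $n_{t_1}+\dots+n_{t_j}\le R$. Otherwise, we bound its square by $\prod_v9^{n_{t_v}}\mathbf 1\{n_{t_v}>i\}$ and multiply by $e^{-R}\prod_ve^{n_{t_v}}\ge1$.

Now switch the law of the $x_j$ from $P$ to $Q$, one index at a time. The two laws of (10) differ in total variation by at most $m_0\mathrm{TV}_1=O(e^{-R/4})$. An $\alpha$-accurate decoder would distinguish them with advantage $1/3-o(1)$. So the scheme is not $\alpha$-accurate at this $m$, and $m_\sigma>e^{R/4}$. ∎

## F. Degree and weight of AND

*Proof of Theorem 3.5.* For a signed measure $\nu$ on $\{0,1\}^D$, let $\eta(\nu)=\max_{|U|\le r}|\int\chi_Ud\nu|$. By the minimax theorem, the best error of a polynomial of degree at most $r$ and weight at most $W'$ is
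$$\max_{\|\nu\|\le1}\big[\nu(\{0\})-W'\eta(\nu)\big].\tag{11}$$
Put $\theta=\theta(2p,0)=\frac2\pi\arcsin\frac p{1-p}$. This is bounded away from $1$.

**Upper bound.** Let $\|\nu\|\le1$ and $\eta=\eta(\nu)$. The polynomial $F(w)=\int w^{|x|}d\nu$, where $|x|$ is the Hamming weight, is bounded by one on the unit disk. Moreover $F(1-2z)=\mathbb E_U\int\chi_Ud\nu$, where $U$ has rate $z$. So $|F(1-2z)|\le\eta+e^{-s^2r/2}$ for $0\le z\le(1-s)p$.

With $\theta'=\theta(2(1-s)p,0)=(1+o(1))\theta$, Lemma A.1 gives
$$\nu(\{0\})=F(0)\le(\eta+e^{-s^2r/2})^{\theta'}.$$
Suppose $\nu(\{0\})>\alpha$. By (2), we then have $\eta\ge\frac12\alpha^{1/\theta'}\ge e^{-s^2r/2}$. Hence
$$\nu(\{0\})\le(2\eta)^{\theta'}\le2\eta\,\alpha^{1-1/\theta'}.$$
So (11) is at most $\alpha$ for $W'=2\alpha^{1-1/\theta'}$.

**Lower bound.** Apply Lemma B.2 with $u=2p$ and $w_0=s$. By (3), $\eta(\nu_h)\le\alpha^{(1-o(1))/\theta}$. Fourier inversion and Hoeffding's inequality give
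$$\nu_h(\{0\})=\mathbb E\,h\big(1-2\,\mathrm{Bin}(D,\tfrac12)/D\big)\ge8\alpha(1-e^{-s^2D/2})-e^{-s^2D/2}\ge2\alpha .$$
By (11), $W\ge\alpha/\eta(\nu_h)\ge\alpha^{1-(1-o(1))/\theta}$. Since $1/\theta-1$ has the same order as $1/\theta$, the two bounds match. ∎
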